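# Building Evacuation Is NP-Hard to Approximate Within Any Constant, Even When Everyone Obeys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazumdar, Pal, Parisi and Subrahmanian studied how to evacuate as many people as possible by a deadline when corridors have occupancy limits and evacuees act according to a behavior model. They proved NP-hardness for a model built for that purpose. They also gave a heuristic that reaches 80–90% of the optimum in experiments with two natural models. We show that, unless P = NP, no polynomial-time algorithm guarantees any constant fraction of the optimum, even if everyone obeys, everyone starts in one room, and there is one exit. The approximation ratio must grow as Ω(log S / log log S), where S is the instance size with time written in unary. The same holds for every fixed delayed behavior model. In the nearest exit model with compliance probability α > 0, every feasible schedule attains a fraction 1 − α of the optimum, and guaranteeing any larger constant is NP-hard. Long corridors are necessary for these bounds: with travel times at most 2, the problem is solvable in time polynomial in S for all these models.

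## 1. Introduction

An evacuation plan is of little use if it takes hours to compute. Mazumdar et al. [1] therefore supplement their integer program BB_IP with a faster heuristic, BB_Evac. They test it under two behavior models. In the *delayed behavior model* (DBM), the evacuees follow the plan after a common random delay. In the *nearest exit behavior model* (NEBM), they follow it with probability α and otherwise walk to the closest exit. In both cases BB_Evac saves about 80–90% as many people as BB_IP. Could some efficient algorithm guarantee such a fraction in every building?

The hardness theorem of [1] does not answer this question. Its behavior model stalls the whole population unless the schedule solves a two-commodity flow problem, so it says nothing about DBM or NEBM. There is also reason for optimism. Under these two models people are interchangeable and any exit will do, so the problem resembles a single-commodity flow.

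We show that the answer is no, assuming P ≠ NP. *For every ε > 0, it is NP-hard to distinguish buildings in which all obedient evacuees can meet the deadline from buildings in which at most an ε fraction can.* The buildings have one occupied room, one exit and corridors of capacity one. Their deadlines and travel times are bounded by a constant depending only on ε. Unless P = NP, it follows that:

1. Under obedience or any fixed DBM, no polynomial-time algorithm has a constant ratio, or even ratio o(log S / log log S).
2. Under NEBM with α > 0, no polynomial-time algorithm guarantees a constant fraction above 1 − α. Every feasible schedule already attains 1 − α.

We also show, by standard flow arguments, that the travel times in such a construction must grow as ε shrinks.

## 2. Related Work

Classical flows over time limit the rate at which an edge is entered, and maximum flows in that model can be computed efficiently [2]. The framework of [1] instead limits the number of people on an edge at once. Melkonian [3] introduced such *aggregate* or *bridge* capacities. He proved NP-hardness and gave a linear program on the time-expanded network. Dressler and Skutella [4] gave an approximation scheme for fractional flows with slightly relaxed capacities and time horizon. The closest earlier result is due to Hamacher and Kinscherff [5], who proved that the integer problem is strongly NP-hard. We know of no earlier result excluding all constant ratios for it.

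Our reduction passes through length-bounded disjoint paths between one pair of terminals. Guruswami et al. [6] proved that this problem is hard to approximate within $m^{1/2-\varepsilon}$ in directed graphs with $m$ arcs; see [7] for recent algorithms. Their bound does not transfer directly, because evacuees may use one corridor at different times. We prevent such reuse by starting from an acyclic network. There the two-disjoint-paths problem underlying [6] is polynomial [8]. The lower bound of [9] does concern acyclic networks, but it prescribes a destination for each source. Lower bounds for single-sink unsplittable and confluent flows [10, 11, 12] restrict how groups may split, and evacuation schedules have no such restriction. Table 1 summarizes the comparison.

| | [1] | [5] | [6] | This paper |
|---|:-:|:-:|:-:|:-:|
| Edges can be reused over time | ✓ | ✓ | × | ✓ |
| Needs no purpose-built behavior model | × | ✓ | ✓ | ✓ |
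| Excludes every constant ratio | implicitly | × | ✓ | ✓ |

*Table 1: Comparison of hardness results.*

We borrow several ideas. Lemma 1 is a variant of the conflict graphs of [13], amplified by expander walks as in [14]. Encoding conflicts by tracks that share an arc goes back to Even, Itai and Shamir [15]. A chain in which each new demand crosses all earlier ones, with geometrically separated scales, appears in Azar and Regev [10]. The new part is the way we stop interchangeable people from changing tracks. Lengths hold one kind of traffic on its tracks, and a shortage of connecting arcs holds almost all of the other kind.

## 3. Behavior-Based Evacuation Framework

We recall the definitions of [1], and write $[h]=\{1,\dots,h\}$.

### 3.1 Evacuation Schedules

A *building graph* $G=\langle V,E,EX,c,d\rangle$ is an undirected graph with exits $EX\subset V$, capacities $c$ on vertices and edges, and positive integer travel times $d$ on edges. The people of a set $P$ start at given vertices, and each exit can hold all of them.

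**Definition 1 (Evacuation schedules).** A *weak evacuation schedule* places each person on a vertex or an edge at each time $0,\dots,t_{\max}$, subject to these rules.

- In one step a person stays, moves from a vertex to an incident edge or adjacent vertex, or moves from an edge to one of its ends.
- Crossing an edge $e$ from one end to the other takes at least $d(e)$ steps.
- Nobody leaves an exit.

It is a *strong evacuation schedule* (SES) if no vertex or edge ever holds more people than its capacity, and everybody is at an exit at time $t_{\max}$.

**Example 1.** Let a room be joined to an exit by an edge of capacity 1 and travel time 5. A person leaving at time 0 is on the edge at times 1 to 4. An SES can therefore send people at times 0, 4, 8, and so on. □

We follow Definitions 2 and 3 of [1], which count everybody on an edge. The capacity constraint in the integer program of [1] counts only the people at two virtual nodes of the edge. Our lower bounds concern the definitions.

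### 3.2 Behavior-Based Evacuation Problem

Let $N_{es}(t)$ be the number of people at exits at time $t$ under $es$, with $N_{es}(t)=N_{es}(0)$ for $t<0$. Given a deadline $D\le t_{\max}$, the *value* of an SES is the expected number of people evacuated by $D$. For our three behavior models the value is as follows.

- **Obedience:** $N_{es}(D)$.
- **DBM**, with delay $\tau_i$ occurring with probability $\alpha_i$: $\sum_i\alpha_iN_{es}(D-\tau_i)$.
- **NEBM:** $\alpha N_{es}(D)+(1-\alpha)N^*$, where $N^*$ counts the people within travel time $D$ of an exit. As in [1], the walk to the nearest exit is a weak schedule and ignores capacities.

**Definition 2 (Evacuation Problem).** EP asks for an SES of maximum value. An algorithm has *ratio* $\rho$ if it always returns an SES whose value is at least $1/\rho$ times the maximum.

The *size* of an instance is $S=|V|+|E|+|P|+t_{\max}$. Unless stated otherwise, a polynomial-time algorithm for EP may use time polynomial in $S$.

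**Definition 3 (Single-room instance).** In a *single-room instance*, everybody starts at one vertex $s$ and there is one exit $ex$. Edges have capacity 1 and vertices have capacity $|P|$. Moreover $t_{\max}\ge D+|P|\ell$, where $\ell$ is the shortest travel time from $s$ to $ex$.

Such an instance always has an SES: send the people one at a time along a shortest path.

## 4. Complexity of the Evacuation Problem

The following is our main result. The parameter $\tau$ serves to absorb delays.

**Theorem 1.** *There is a constant $\kappa$ with the following property. Given a 3CNF formula $\varphi$ and integers $k\ge2$ and $\tau\ge0$, one can construct a single-room instance with deadline $D\le(\tau+1)k^{\kappa k}$ and travel times at most $D$ such that:*

1. *if $\varphi$ is satisfiable, some SES has $N_{es}(D-\tau)=|P|$;*
2. *otherwise, every SES has $N_{es}(D)\le4|P|/k$.*

*With numbers written in binary, the construction takes time polynomial in $|\varphi|$, $k$ and $\log(\tau+2)$.*

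We turn the formula into a system of conflicting labels, then into a weighted acyclic network, and finally into a building.

### 4.1 Conflicting Labels

We use three published results.

- **The PCP theorem**, in the form of [16, Proposition 2.1.2]. For some $\eta>0$, one can map $\varphi$ in polynomial time to a formula $\psi$ with three variables per clause and five clauses per variable. If $\varphi$ is satisfiable, so is $\psi$. Otherwise every assignment falsifies at least an $\eta$ fraction of the clauses of $\psi$.
- **Explicit expanders** [17, Section 8]. For every square $m$, one can construct in polynomial time an 8-regular multigraph on $m$ vertices whose nontrivial normalized eigenvalues have absolute value at most a constant $\gamma<1$.
- **Expander walks** [14]. In this graph, the fraction of $r$-vertex walks that stay in a given set of $\mu m$ vertices is at most $(\mu+\gamma(1-\mu))^{r-1}$.

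**Lemma 1.** *In time polynomial in $|\varphi|$ and $k$, one can construct disjoint nonempty groups of labels $A_1,\dots,A_M$, a symmetric conflict relation $\Gamma$ on the labels (with loops allowed), and an integer $Q\le k^{O(1)}$. Each group has at most $Q$ labels, each label conflicts with at most $Q$ labels, and:*

1. *if $\varphi$ is satisfiable, there are labels $a_u\in A_u$ with $(a_u,a_v)\notin\Gamma$ for all $u,v\in[M]$;*
2. *otherwise, $\Gamma\cap(X\times Y)\neq\emptyset$ whenever the label sets $X$ and $Y$ each meet at least $M/k$ groups.*

**Proof.** By taking disjoint copies of $\psi$, assume that its number $m$ of clauses is a square. Place the expander on the clauses. Choose $r=O(\log k)$ with $(1-(1-\gamma)\eta/2)^{r-1}<1/k$.

Create one group for each of the $M=m8^{r-1}$ walks with $r$ vertices. A label in this group chooses, for each of the $r$ clauses on the walk, a satisfying assignment to its three variables. Two labels conflict if some variable is set to true somewhere in one and to false somewhere in the other. A clause lies on at most $r8^{r-1}$ walks and a group has $7^r$ labels, so $Q=15r^2\,56^r$ suffices.

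For (1), restrict a satisfying assignment to each walk.

For (2), say that $X$ *covers* the clauses on the walks whose groups it meets. At least $M/k$ walks stay among these clauses, so $X$ covers more than $(1-\eta/2)m$ clauses. The same holds for $Y$. Hence more than $(1-\eta)m$ clauses are covered by both.

Each variable of such a clause receives a value from $X$ and a value from $Y$. If there is no conflict between $X$ and $Y$, every value it receives from $X$ equals every value it receives from $Y$, so all its values agree. These values satisfy every clause covered by both sets, a contradiction. □

### 4.2 The Network

Set
$$C=Q^2,\qquad B=kC,\qquad q=2Q,\qquad n=MB.$$
Then $|\Gamma|\le MC=n/k$. Greedily color the ordered pairs of $\Gamma$ by $\chi:\Gamma\to[q]$, so that distinct pairs with the same first entry, or with the same second entry, get different colors.

The network has $n$ *lanes* $(u,i)\in[M]\times[B]$, which run through $B$ *stages*. The stages form $k$ *blocks*, and stage $w$ belongs to block $j(w)=\lceil w/C\rceil$. Each person is meant to walk across the lanes in one stage and then join a lane at the end of that block. If $\varphi$ is unsatisfiable, the people crossing in a busy stage will close almost all lanes.

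Start with a source $s$, a sink $ex$, and the following pairwise vertex-disjoint objects:

- a *checkpoint* arc $K(u,i,w)$ for each lane $(u,i)$ and each $0\le w\le B$;
- a *gate* arc $g(a,b,i,w)$ for each $(a,b)\in\Gamma$ and $i,w\in[B]$;
- vertices $x(u,w)$ and $y(u,w)$ for each $u\in[M]$ and $w\in[B]$.

For all $u\in[M]$ and $i,w\in[B]$, connect them with new arcs as follows.

1. For each $b\in A_u$, the *through track* $\mathrm{Th}(b,i,w)$ starts at the head of $K(u,i,w-1)$. It traverses the gates $g(a,b,i,w)$ with $(a,b)\in\Gamma$ in increasing order of $\chi(a,b)$, and ends at the tail of $K(u,i,w)$. Its new arcs are *through arcs*.
2. For each $a\in A_u$, the *cross track* $\mathrm{Cr}(a,w)$ starts at $x(u,w)$. It traverses the gates $g(a,b,i',w)$ with $(a,b)\in\Gamma$ and $i'\in[B]$ in lexicographic order of $(\chi(a,b),i')$, and ends at $y(u,w)$. Its new arcs are *cross arcs*.
3. An *entry arc* leads from $s$ to $x(u,w)$.
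4. A *ramp of block $j(w)$* leads from $y(u,w)$ to the tail of $K(u,w,Cj(w))$, the checkpoint of lane $(u,w)$ at the end of that block.
5. An arc leads from the head of $K(u,i,B)$ to $ex$.

Each gate lies on exactly one through track and one cross track. Within a stage, the pair $(\chi(a,b),i)$ increases lexicographically from gate to gate along every directed path. No path returns to a stage it has left. The network is therefore acyclic, and its directed paths have $O(qB^2)=k^{O(1)}$ arcs. Every vertex can reach $ex$.

We now define weights. Let $\Lambda=Cq+2$ and $\sigma_j=\Lambda^{k-j}$. Give both ends of the gate $g(a,b,i,w)$ in block $j$ the *price*
$$\pi=\sigma_j\bigl(2+q(Cj-w)+q-\chi(a,b)\bigr).$$
All other vertices have price 0. The gate prices in block $j$ are multiples of $\sigma_j$ between $2\sigma_j$ and $(\Lambda-1)\sigma_j$. They strictly decrease as $(w,\chi(a,b))$ increases lexicographically. We also have
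$$\sum_{j'=j+1}^{k}(\Lambda-1)\sigma_{j'}=\sigma_j-1. \tag{1}$$

A cross arc $(v,v')$ has weight $\omega(v,v')=\pi(v')-\pi(v)$, and every other arc has weight 0. Thus $|\omega|<\Lambda^k$.

A *route* is a directed path from $s$ to $ex$. It is *punctual* if its total weight is at most 0. It *enters at stage $w$* if its first arc leads to some $x(u,w)$.

### 4.3 Disjoint Punctual Routes

**Lemma 2.** *If $\varphi$ is satisfiable, there are $n$ internally vertex-disjoint routes of weight 0.*

**Proof.** Take the labels $a_u$ of Lemma 1. For each $(u,w)\in[M]\times[B]$, form the route that uses the entry arc to $x(u,w)$, the track $\mathrm{Cr}(a_u,w)$ and the ramp from $y(u,w)$. It then stays in lane $(u,w)$, using $\mathrm{Th}(a_u,w,w')$ in each remaining stage $w'$.

The weights along a cross track telescope to 0, so the route has weight 0. Different routes use different lanes and different vertices $x(u,w)$ and $y(u,w)$. They could therefore meet only in a gate of a pair $(a_u,a_v)\in\Gamma$, and there is no such pair. □

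The next lemma holds whether or not $\varphi$ is satisfiable.

**Lemma 3.** *After its entry arc, a punctual route follows one cross track to its end.*

**Proof.** Let the route enter at a stage of block $j$. Call a maximal subpath without cross arcs a *run*. The price differences along the whole route sum to $\pi(ex)-\pi(s)=0$. Hence the weight of the route equals
$$\sum_{\text{runs}}\bigl(\pi(\text{first vertex})-\pi(\text{last vertex})\bigr).$$
The entry arc is a run and contributes 0. Every other run starts with a gate or a ramp, and ends with a gate or at $ex$.

Consider a run that starts with a gate of block $j'$. If it consists of that gate alone, it contributes 0. Otherwise it contributes at least $\sigma_{j'}$, for the following reasons. If it ends with another gate of block $j'$, then $(w,\chi)$ has increased, so the price has dropped by a positive multiple of $\sigma_{j'}$. If it ends in a later block or at $ex$, the price has dropped from at least $2\sigma_{j'}$ to less than $\sigma_{j'}$.

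A run that starts with a ramp of block $j'$ ends in a later block or at $ex$. It contributes at least $-(\Lambda-1)\sigma_{j'+1}$, or 0 if $j'=k$. The route uses at most one ramp of each block $j'\ge j$, and none of an earlier block. By (1), these runs together contribute at least $-(\sigma_j-1)$.

Now suppose that the route leaves its first cross track before the end. It can do so only by taking a through arc from the head of a gate of block $j$. The run starting with this gate contributes at least $\sigma_j$. The total weight is then at least 1, so the route is not punctual. □

**Lemma 4.** *If $\varphi$ is unsatisfiable, every family of arc-disjoint punctual routes has at most $4n/k$ members.*

**Proof.** Call a stage *busy* if at least $M/k$ routes of the family enter at it. At most $BM/k=n/k$ routes enter at stages that are not busy. If no stage is busy, we are done. Otherwise let $w$ be the last busy stage, and let $j=j(w)$.

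By Lemma 3, each route entering at stage $w$ traverses a whole track $\mathrm{Cr}(a,w)$. Let $X$ be the set of these labels $a$. The routes use distinct entry arcs, so $X$ meets at least $M/k$ groups. Let $Y$ be the set of labels that conflict with no member of $X$. By Lemma 1, $Y$ meets fewer than $M/k$ groups.

Call a cross arc a *switch* if it joins gates belonging to different pairs of $\Gamma$. Each switch of stage $w$ starts at a gate $g(a,b,B,w)$, so this stage has at most $|\Gamma|$ switches. We count three kinds of routes:

- At most $n/k$ routes enter after stage $w$.
- At most $MC=n/k$ routes use a ramp of block $j$. By Lemma 3, they include all routes entering in block $j$.
- At most $|\Gamma|\le n/k$ routes use a switch of stage $w$.

Let $R$ be any remaining route. It enters before block $j$ and uses no ramp of block $j$. So it passes through stage $w$, from a checkpoint $K(u,i,w-1)$ to a checkpoint with last index $w$. It begins this passage on a track $\mathrm{Th}(b,i,w)$ with $b\in A_u$.

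In stage $w$, the route $R$ uses no switch. It also uses no arc into a vertex $y(\cdot,w)$, since that would force it onto a ramp of block $j$. Each cross arc it uses there thus leads from some $g(a,b,i',w)$ to $g(a,b,i'+1,w)$. Each through arc leads to the next pair with second entry $b$ in color order, or to a checkpoint after the last such pair. Consequently, for every $a$ with $(a,b)\in\Gamma$, the route $R$ uses some gate $g(a,b,i',w)$.

For $a\in X$, all $B$ of these gates belong to a route entering at stage $w$. Arc-disjointness therefore gives $b\in Y$. So $R$ uses a checkpoint $K(u,i,w-1)$ for which $A_u$ meets $Y$. There are fewer than $(M/k)B=n/k$ such checkpoints, and hence fewer than $n/k$ remaining routes. □

### 4.4 The Building

We now make corridors so long, compared with the weights, that two people who meet the deadline cannot use the same corridor even at different times.

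**Proof of Theorem 1.** Subdivide every arc once, giving one half its weight and the other half weight 0. This removes any parallel arcs and preserves Lemmas 2 and 4. Let $\lambda(v)$ be the largest number of arcs on a directed path ending at $v$. Then $\lambda(s)=0$, the function $\lambda$ strictly increases along arcs, and its maximum is $L=\lambda(ex)\le k^{O(1)}$. Set
$$U=(\tau+1)\Lambda^k,\qquad Z=(2L+2)U,\qquad D=ZL+\tau .$$
Replace each arc $e=(v,v')$ by an undirected edge of capacity 1 and travel time
$$d(e)=Z\bigl(\lambda(v')-\lambda(v)\bigr)+(\tau+1)\,\omega(e).$$
Place $n$ people at $s$, give every vertex capacity $n$, and let $t_{\max}=(n+1)D$.

A route $R$ has travel time $ZL+(\tau+1)\omega(R)$. A route of weight 0 always exists, namely one that follows any cross track and then only through tracks. So this is a single-room instance. Every edge has a subdivision vertex as one end, so $1\le\lambda(v')-\lambda(v)\le L-1$ and $2\le d(e)\le D$. Since $\Lambda$ and $L$ are $k^{O(1)}$, we have $D\le(\tau+1)k^{\kappa k}$ for a suitable $\kappa$. The construction takes polynomial time.

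(1) Send the people, without stopping, along the routes of Lemma 2. No capacity is exceeded, and everybody arrives at time $ZL=D-\tau$.

(2) Consider a person who arrives by time $D$ in some SES. The edges that this person crosses form a walk from $s$ to $ex$ of travel time at most $D<ZL+U$. Every edge satisfies $d(e)\ge(Z-U)|\lambda(v')-\lambda(v)|$. If the walk crossed an edge backwards, the absolute changes of $\lambda$ along it would sum to at least $L+2$. Its travel time would then be at least
$$(Z-U)(L+2)=ZL+(3L+2)U>D .$$
So the walk is a route $R$. We have $(\tau+1)\omega(R)\le\tau$ and $\omega(R)$ is an integer, so $R$ is punctual.

Let $e=(v,v')$ be an edge of $R$, and define
$$t_e=Z\lambda(v)+(L+1)U .$$
As $R$ has at most $L$ edges, its part from $v$ onward takes time at least $Z(L-\lambda(v))-LU$. The person therefore starts crossing $e$ no later than $Z\lambda(v)+LU+\tau<t_e$. Similarly, the person reaches $v'$ no earlier than
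$$Z\lambda(v')-LU\ \ge\ Z\lambda(v)+(L+2)U\ >\ t_e .$$
Thus the person is on $e$ at time $t_e$.

The time $t_e$ depends only on $e$, and $c(e)=1$. The people who arrive by $D$ therefore follow arc-disjoint punctual routes. By Lemma 4, there are at most $4n/k$ of them. □

The routes of Lemma 2 are internally vertex-disjoint. The two conclusions of Theorem 1 therefore remain true if all vertices other than $s$ and $ex$ are given capacity 1.

## 5. Consequences for the Behavior Models

### 5.1 Delayed Behavior Model (DBM)

Obedience is the DBM whose only delay is 0, so the next result covers it.

**Corollary 1.** *Fix any DBM. There is an $\varepsilon>0$ such that, unless P = NP, the following hold for single-room instances.*

1. *For every sufficiently large constant $\Delta$, no polynomial-time algorithm has ratio $\varepsilon\log\Delta/\log\log\Delta$ on instances whose deadline and travel times are at most $\Delta$. In particular, EP has no polynomial-time algorithm of constant ratio.*
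2. *No polynomial-time algorithm has ratio $\varepsilon\log S/\log\log S$.*
3. *If times are written in binary, no algorithm polynomial in the input length estimates the optimum within a factor $|P|^{\varepsilon}$.*

**Proof.** Apply Theorem 1 with $\tau$ equal to the largest delay. The value of an SES lies between $N_{es}(D-\tau)$ and $N_{es}(D)$. The optimum is therefore $|P|$ if $\varphi$ is satisfiable, and at most $4|P|/k$ otherwise. Any ratio below $k/4$ separates these cases.

For (1), take the largest $k$ with $(\tau+1)k^{\kappa k}\le\Delta$, which is $\Omega(\log\Delta/\log\log\Delta)$. For (2), take $k=\lceil\log|\varphi|/\log\log|\varphi|\rceil$. Then $D$ and $S$ are polynomial in $|\varphi|$, so $k=\Omega(\log S/\log\log S)$. For (3), take $k=|\varphi|$, so that $|P|\le k^{O(1)}$. □

### 5.2 Nearest Exit Behavior Model (NEBM)

**Corollary 2.** *Fix $\alpha\in(0,1]$. Under NEBM, every SES has at least $1-\alpha$ times the optimal value. For every $\varepsilon>0$, it is NP-hard to find an SES with at least $1-\alpha+\varepsilon$ times the optimal value, even in single-room instances.*

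**Proof.** Since $0\le N_{es}(D)\le N^*$, every SES has value between $(1-\alpha)N^*$ and $N^*$. This proves the first claim.

In the instances of Theorem 1 with $\tau=0$, a route of weight 0 exists, so $N^*=|P|$. The optimum is $|P|$ if $\varphi$ is satisfiable, and at most $(1-\alpha+4\alpha/k)|P|$ otherwise. Choose $k>4/\varepsilon$. □

**Example 2.** The NEBM example of [1] takes $\alpha=0.7$. In a single-room instance, sending people out one at a time achieves at least 30% of the optimum. Unless P = NP, no polynomial-time algorithm always achieves 31%. □

## 6. Solving the Evacuation Problem with Short Corridors

The three propositions below adapt standard arguments from [2] and [15]. They delimit the role of travel times in Theorem 1.

**Proposition 1.** *If all travel times are at most 2, EP is solvable in polynomial time under obedience, DBM and NEBM, for any number of rooms and exits.*

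**Proof.** The travel time rule now only forbids jumping across an edge of travel time 2 in one step. The permitted moves thus depend only on the current location. Create a node of capacity $c(z)$ for each $z\in V\cup E$ and each time, with an arc for each permitted move. By path decomposition, SESs correspond to integral flows carrying everybody from the initial locations to the exits at time $t_{\max}$. In each model the value is an affine function of this flow. A minimum-cost flow computation finds an optimal SES or shows that none exists. □

**Proposition 2.** *Under obedience, EP is NP-hard for single-room instances with travel times in $\{2,3\}$.*

**Proof.** Given a 3CNF formula with $h$ variables and $m$ clauses, take vertices $v_0,\dots,v_h$. Join $v_{i-1}$ to $v_i$ by two directed paths, one for each literal of variable $i$. The path of a literal contains a *private arc* for each clause containing it. These arcs are internal to the path and vertex-disjoint.

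Each clause gets a vertex with arcs to the tails of its private arcs. Add arcs from $s$ to $v_0$ and to each clause vertex. Add arcs to $ex$ from $v_h$ and from the head of each private arc. Subdivide every arc at least once, so that arcs join consecutive layers, with $s$ in layer 0 and $ex$ in layer $L$. Then forget the directions.

Give travel time 2 to the first edge on the way from $s$ to each clause vertex, and to the last edge on the way from $v_h$ to $ex$. All other edges take time 3. There are $m+1$ people, and $D=3L-1$.

A walk with a backward step takes time at least $3L+2$. So anyone meeting the deadline moves only forward and uses an edge of time 2. Such a person starts crossing an edge of time 3 from layer $i$ at time $3i-1$ or $3i$, and is on it at time $3i+1$. Hence no two such people share an edge of time 3.

If everybody meets the deadline, one person goes from $s$ to $v_0$ and one to each clause vertex. The first must finish through $v_h$, and so traverses one literal path per variable. Declare these literals false. Each other person needs a private arc outside these paths, so every clause has a true literal. Conversely, a satisfying assignment gives $m+1$ edge-disjoint routes of this form, each of travel time $D$. □

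**Proposition 3.** *Under obedience, single-room instances with travel times at most $\Delta$, where $\Delta\ge2$, admit a polynomial-time algorithm of ratio $\Delta-1$.*

**Proof.** Relax the problem by allowing an unlimited supply at $s$. Let one person per step start crossing each edge in each direction, or $|P|$ people if its travel time is 1. Every SES yields a solution of this relaxation.

By the theorem of Ford and Fulkerson [2], a minimum-cost flow computation gives paths $R_1,\dots,R_h$ from $s$ to $ex$, of travel times $d(R_i)\le D$, such that the relaxed optimum is $F=\sum_i(D+1-d(R_i))$. Each edge of travel time at least 2 lies on at most one of these paths.

Send a person along each $R_i$ at times $0,\Delta-1,2(\Delta-1),\dots$, as long as the room is not empty and that person can arrive by $D$. A person occupies an edge for at most $\Delta-1$ consecutive time points, so capacities are respected. At least $\min\{|P|,F/(\Delta-1)\}$ people meet the deadline. Send the others one at a time from time $D$ onward. □

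## 7. Conclusions

The evacuation problem of [1] is hard to approximate before any disobedience enters. Indivisible people and occupancy limits on long corridors suffice. Unless P = NP, a polynomial-time algorithm can guarantee no positive constant fraction of the optimum under DBM. Under NEBM with α > 0, it can guarantee no constant fraction above the 1 − α that every feasible schedule attains.

We have not determined how fast the ratio must grow. For obedient single-room instances with travel times at most Δ, the best polynomial-time ratio lies between Ω(log Δ / log log Δ) and Δ − 1, assuming P ≠ NP. Our construction is also not required to be planar, and its gap depends on a nearly exact deadline. It therefore does not exclude constant guarantees for planar floor plans, or for algorithms allowed to exceed the deadline by a fixed percentage.
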